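\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Uniform Estimation under Pointwise Curvature Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the expectation of a smooth statistic of $n$ losses in $[0,1]$ is estimated, uniformly over a finite class, when the matrix of mixed second derivatives is bounded in norm at each point. Let the first partial derivatives and this norm be $O(1/n)$, and let the Gaussian average of the class be $O(\sqrt n)$. For independent observations the worst-case error has order $n^{-1/3}$ for every Schatten norm. For iid observations it depends on the norm: its order is $n^{-2/5}$ for the operator norm and $(\ln n/n)^{(2p+3)/(5p+7)}$ for the Schatten $p$-norm, $1\le p<\infty$. In particular the Hilbert--Schmidt condition proposed by Maurer (2015) gives $n^{-1/3}$ and $(\ln n/n)^{7/17}$ respectively, instead of the suggested $n^{-1/2}$.
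\end{abstract}

\section{Introduction}

Let $\X=(X_1,\dots,X_n)$ have independent components in a space $\mathcal X$, let $\X'$ be an independent copy of $\X$, and let $\F$ be a finite class of functions $f:\mathcal X\to[0,1]$. A statistic $\Phi:\R^n\to\R$ is evaluated on the vector of losses $f(\X)=(f(X_1),\dots,f(X_n))$. If the data are also used to select $f$, the relevant estimation error is
\[
Q=\E\sup_{f\in\F}\big[\E\Phi(f(\X'))-\Phi(f(\X))\big].
\]
We want to control $Q$ by the derivatives of $\Phi$ and the Gaussian average of $\F(\X)=\{f(\X):f\in\F\}$. The Gaussian average of a set $T$ is $G(T)=\E\sup_{t\in T}\langle\gamma,t\rangle$, with $\gamma$ a standard normal vector.

Maurer (2015) proved that, if the first partial derivatives of $\Phi$ are bounded by $L$, then
\begin{equation}\label{maurer}
Q\le c\,(L+M)\,\E G(\F(\X)),\qquad
M^2=\sum_i\sup_s\sum_{j\ne i}\big(\partial_{ij}\Phi(s)\big)^2 .
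\end{equation}
In the typical situation $L+M=O(1/n)$ and $\E G(\F(\X))=O(\sqrt n)$, so $Q=O(n^{-1/2})$, as for the mean. Maurer and Pontil (2019) obtained a version with small constants and vector-valued losses, in which the role of $M$ is played by $n$ times the largest interaction between two arguments.

Both conditions let every row of the Hessian choose its own worst point $s$. It would be more natural to bound the curvature one point at a time, and Maurer (2015, Remark 3) suggested that (\ref{maurer}) might survive with the supremum outside both sums. This would be a pointwise bound on the Hilbert--Schmidt norm of the Hessian with its diagonal removed. A pointwise bound on the operator norm is weaker still, and it follows from a Lipschitz gradient. What do such bounds actually guarantee? And since (\ref{maurer}) makes no use of identical distributions, is the answer equally indifferent to them?

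We answer both questions up to constant factors. In the typical situation above, the worst-case order of $Q$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
norm bounded pointwise by $O(1/n)$ & independent & iid\\ \hline
operator norm & $n^{-1/3}$ & $n^{-2/5}$\\
Hilbert--Schmidt norm & $n^{-1/3}$ & $(\ln n/n)^{7/17}$\\
trace norm & $n^{-1/3}$ & $(\ln n/n)^{5/12}$
\end{tabular}
\end{center}
So the suggested relaxation fails by a power of $n$, even for iid data. On the other hand, for iid data the loss is only additive, and the upper bounds give convergence for statistics on which the two earlier inequalities are vacuous.

The failure goes back to a known phenomenon: a non-convex function on the discrete cube which is $1$-Lipschitz for the euclidean distance can fluctuate by $n^{1/4}$ (Ledoux and Talagrand 1991, Chapter 1). We show that directional derivatives of $\Phi$ can behave in this way. The upper bounds start from Maurer's symmetrization, and like him we use Talagrand's majorizing measure theorem. Boedihardjo (2024) combined that theorem with the entropy of a class of functions of one variable to bound max-sliced Wasserstein distances, and our iid argument contains a similar combination. Hessians without diagonal also appear in second order concentration inequalities for a single function (G\"otze and Sambale 2016). The step which produces the dependence on the Schatten norm is an interpolation between product measures, which replaces a vector of losses by a random vector with few distinct entries.

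Section 2 contains the precise statements and an example. The proofs are in Section 3.

\section{Main results}

Throughout, $n\ge8$ and $\Phi$ is twice continuously differentiable. We write $H\Phi(s)$ for the matrix with entries $\partial_{ij}\Phi(s)$ for $i\ne j$ and zeros on the diagonal. The euclidean norm is $\|\cdot\|$, and the Schatten norm $\|\cdot\|_{S_p}$ is the $\ell_p$-norm of the singular values. For $1\le p\le\infty$ let
\[
L=\max_i\sup_{s\in[0,1]^n}|\partial_i\Phi(s)|,\qquad
M_p=\sup_{s\in[0,1]^n}\|H\Phi(s)\|_{S_p}.
\]
Then $M_\infty\le M_p\le M_1$ and $M_2\le M$. Positive universal constants are denoted by $c$ and may differ between occurrences.

\begin{theorem}\label{indep}
(i) If the $X_i$ are independent and $\E G(\F(\X))\le g$, then
\[
Q\le c\,(L+M_\infty)\min\{n^{1/4}g,\ n^{1/3}g^{2/3}\}.
\]
(ii) For every $0<g\le n$ there are independent $X_i$, a finite class with $\E G(\F(\X))\le g$, and a smooth $\Phi$ with $L+M_1\le1$, such that
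\[
Q\ge c^{-1}\min\{n^{1/4}g,\ n^{1/3}g^{2/3}\}.
\]
If $g\le n^{1/4}$, one can take the $X_i$ to be fair coin flips and $|\F|=2$.
\end{theorem}

For the iid case define
\[
\rho_p(n)=\Big(\frac{\ln n}{n}\Big)^{\frac{2p+3}{5p+7}}\quad(1\le p<\infty),\qquad
\rho_\infty(n)=n^{-2/5}.
\]

\begin{theorem}\label{iid}
Let $1\le p\le\infty$.

(i) If the $X_i$ are iid and $\E G(\F(\X))\le g$, then
\[
Q\le c\,(L+M_p)\big(g+n\rho_p(n)\big).
\]
(ii) There are $n_p$ and $c_p>0$, depending only on $p$, with the following property. For $n\ge n_p$ and $\sqrt n\le g\le n$ there are iid $X_i$, a finite class with $\E G(\F(\X))\le g$, and a smooth $\Phi$ with $L+M_p\le1$, such that
\[
Q\ge c_p^{-1}\big(g+n\rho_p(n)\big).
\]
\end{theorem}

Remarks:

1. The table is obtained by dividing $\Phi$ by $n$ and setting $g=\sqrt n$. Theorem \ref{indep} also shows that, if $M$ is replaced by any $M_p$ in (\ref{maurer}), then the best constant has order exactly $n^{1/4}$.

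2. One observation changes the supremum in $Q$ by at most $L$. By the bounded difference inequality the upper bounds therefore hold for the supremum itself, with probability at least $1-\delta$, after adding $L\sqrt{n\ln(1/\delta)/2}$.

3. For iid data the suggested relaxation of (\ref{maurer}) is correct for rich classes. If $\E G(\F(\X))\ge n^{3/5}$, then $M$ may even be replaced by $M_\infty$.

4. The statistics in the lower bounds obey their derivative bounds on all of $\R^n$, so the restriction of the suprema to the cube plays no part in the failure.

\bigskip
As an example take a nonempty closed convex set $K\subseteq[0,1]^n$ and the residual of the least squares fit,
\[
\Phi(s)=\frac1n\min_{z\in K}\|s-z\|^2 .
\]
This function is convex. Its gradient is $(2/n)(s-P_Ks)$, where $P_K$ is the projection, and this gradient is $(2/n)$-Lipschitz. Mollification approximates $\Phi$ uniformly on the cube by smooth functions with $L\le3/n$ and $M_\infty\le2/n$. So for every $K$ and every class with $g=O(\sqrt n)$ we have $Q=O(n^{-1/3})$ for independent data and $Q=O(n^{-2/5})$ for iid data.

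If $K$ consists of the nondecreasing vectors, then $\Phi$ measures departure from a monotone trend. For even $n$ it equals $\sum_i(s_{2i-1}-s_{2i})^2/(2n)$ on an open set, so $M\ge n^{-1/2}$. It equals $(s_1-s_2)^2/(2n)$ when $s_1\ge s_2$ and the other arguments are $1$, so the interaction seminorm of Maurer and Pontil is bounded below by a constant. Neither earlier bound tends to zero when the Gaussian average has order $\sqrt n$.

\section{The proofs}

We use three results from the literature. Set $N=2n$. For a permutation $\pi$ of $\{1,\dots,N\}$ write $(t\circ\pi)_i=t_{\pi(i)}$, and let $d_H(\pi,\pi')=|\{i:\pi(i)\ne\pi'(i)\}|$. Let $\Gamma$ be either the group generated by the transpositions $(i,n+i)$ or the full symmetric group. The first result is the bounded difference inequality for the former group, and is due to Maurey (1979) for the latter.

\begin{theorem}\label{conc}
If $\pi$ is uniform on $\Gamma$ and $F:\Gamma\to\R$ is $1$-Lipschitz for $d_H$, then $\|F(\pi)-\E F(\pi)\|_{L_r}\le c\sqrt{nr}$ for all $r\ge1$. The same holds with a median in place of the mean.
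\end{theorem}

The second is the majorizing measure theorem (Talagrand 2005, Theorem 2.1.1). The usual statement has $\ell=1$, and ours follows by dropping the first $\lfloor\log_2\ell\rfloor$ partitions.

\begin{theorem}\label{mm}
For finite $T\subset\R^N$ and $\ell\ge1$ there are successively finer partitions $\mathcal P_0,\mathcal P_1,\dots$ of $T$ with $|\mathcal P_j|\le\exp(2^j\ell)$, such that the cells $P_j(t)$ containing any $t\in T$ satisfy
\[
\sum_{j\ge0}\sqrt{2^j\ell}\,\diam P_j(t)\le c\,G(T).
\]
For $\ell=1$ one can take $\mathcal P_0=\{T\}$.
\end{theorem}

The third is the entropy bound for monotone functions (van der Vaart and Wellner 1996, Theorem 2.7.5).

\begin{theorem}\label{mono}
For every $k\ge1$ the set of nondecreasing vectors in $[0,1]^N$ contains a euclidean $\sqrt N/k$-net of cardinality at most $e^{ck}$.
\end{theorem}

We also need two elementary inequalities. For $r\ge2$ and at most $e^r$ random variables with $\|Z_a\|_{L_r}\le b_a\le b$,
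\begin{equation}\label{max}
\E\max_a|Z_a|\le eb,\qquad \E\max_a\big(|Z_a|-e^2b_a\big)_+\le e^{2-r}b.
\end{equation}
The first follows by summing $r$-th moments, and the second from $(|z|-y)_+\le|z|^r/y^{r-1}$.

\subsection{Symmetrization and the independent case}

For the upper bounds we may assume $L+M_p\le1$. Define $\Psi(s,s')=\Phi(s')-\Phi(s)$. On $[0,1]^N$ we have $|\partial_i\Psi|\le1$ and $\|H\Psi\|_{S_p}\le2$. Let $\Gamma$ be the smaller group in Theorem \ref{indep} and the symmetric group in Theorem \ref{iid}. With $\pi$ uniform on $\Gamma$ put
\[
Y_t=\Psi(t\circ\pi),\qquad t\in[0,1]^N.
\]
The exchange of the two halves belongs to $\Gamma$ and changes the sign of $\Psi$. Together with Theorem \ref{conc} this gives
\begin{equation}\label{single}
\E Y_t=0,\qquad \|Y_t\|_{L_r}\le c\sqrt{nr}.
\end{equation}
The law of $(\X,\X')$ is $\Gamma$-invariant. So for $T=\{(f(\X),f(\X')):f\in\F\}$ Jensen's inequality yields
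\begin{equation}\label{symm}
Q\le\E_{\X\X'}\E_\pi\max_{t\in T}Y_t,\qquad\text{while}\quad \E G(T)\le2g.
\end{equation}
It remains to bound $\E\max_{t\in T}Y_t$ for a fixed finite $T\subset[0,1]^N$.

\begin{lemma}\label{holder}
For $t,u\in[0,1]^N$ and $r\ge2$ we have $\|Y_t-Y_u\|_{L_r}\le c\,(nr)^{1/4}\|t-u\|$.
\end{lemma}

\begin{proof}
Let $v=t-u$. Then $Z=Y_t-Y_u$ is the average, over $s$ in the segment from $u$ to $t$, of $Z_s(\pi)=\sum_i\partial_i\Psi(s\circ\pi)v_{\pi(i)}$. Suppose $\pi$ and $\pi'$ differ exactly on the set $D$. The terms with $i\in D$ contribute at most $2\sqrt{|D|}\|v\|$ to $|Z_s(\pi)-Z_s(\pi')|$.

The vector $\Delta=s\circ\pi-s\circ\pi'$ is supported in $D$, and $\|\Delta\|\le\sqrt{|D|}$. For $i\notin D$ the difference $\partial_i\Psi(s\circ\pi)-\partial_i\Psi(s\circ\pi')$ is therefore the $i$-th entry of $\int_0^1H\Psi(s\circ\pi'+x\Delta)\Delta\,dx$. So the remaining terms also contribute at most $2\sqrt{|D|}\|v\|$, and
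\[
|Z(\pi)-Z(\pi')|\le4\|v\|\sqrt{d_H(\pi,\pi')}.
\]
If $z$ is a median of $Z$, it follows that $(Z(\pi)-z)_+\le4\|v\|\,d_H(\pi,\{Z\le z\})^{1/2}$. This distance is $1$-Lipschitz and has median zero, so its $L_r$-norm is at most $c\sqrt{nr}$. The negative part is treated in the same way, and $\E Z=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{indep} (i)]
Apply Theorem \ref{mm} with $\ell=1$, choose a point in every cell, and let $t_j$ be the point chosen in $P_j(t)$. Then $\|t_{j+1}-t_j\|\le c2^{-j/2}G(T)$, and $t_j=t$ for large $j$. There are at most $\exp(2^{j+1})$ pairs $(t_j,t_{j+1})$. By (\ref{max}), (\ref{single}) and Lemma \ref{holder}, for every $i\ge0$,
\[
\E\max_{t\in T}Y_t\le\E\max_{t\in T}Y_{t_i}+c\sum_{j\ge i}(n2^j)^{1/4}2^{-j/2}G(T)
\le c\sqrt{n2^i}+c\,n^{1/4}2^{-i/4}G(T).
\]
For $i=0$ the first term can be omitted, which gives $cn^{1/4}G(T)$. If $G(T)\ge n^{1/4}$, choose $2^i$ within a factor two of $G(T)^{4/3}n^{-1/3}$ to get $cn^{1/3}G(T)^{2/3}$. The minimum of the two bounds is increasing and concave in $G(T)$, so (\ref{symm}) completes the proof.
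\end{proof}

\subsection{The upper bound for iid observations}

Now $\Gamma$ is the symmetric group. We write $t^*$ for the nondecreasing rearrangement of $t$. We first show that the bad increments of Lemma \ref{holder} come only from changes in $t^*$. This rests on a combinatorial fact.

\begin{lemma}\label{swap}
If $t^*=u^*$, there is a product $\tau$ of disjoint transpositions with $\|t\circ\tau-u\|^2\le\frac23\|t-u\|^2$.
\end{lemma}

\begin{proof}
Let $l_i=|t_i-u_i|$. For every real $x$ which is not an entry of $t$, the sets $\{i:t_i<x<u_i\}$ and $\{j:u_j<x<t_j\}$ have the same size. Pair them by a bijection which is piecewise constant in $x$. For $t_i<u_i$ and $t_j>u_j$ let $E_{ij}$ be the set of $x$ at which $i$ is paired with $j$, and let $|E_{ij}|$ be its length. The numbers $m_{ij}=|E_{ij}|/(l_i+l_j)$ have row and column sums at most one. So they form a convex combination of matchings in a bipartite graph.

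Exchanging $t_i$ and $t_j$ decreases $\|t-u\|^2$ by $2(t_j-t_i)(u_i-u_j)$. The function $ab/(a+b)$ is concave and homogeneous on the positive quadrant, hence superadditive. For $x\in E_{ij}$ this gives
\[
\frac{(t_j-t_i)(u_i-u_j)}{l_i+l_j}\ge\frac{(x-t_i)(u_i-x)}{l_i}+\frac{(t_j-x)(x-u_j)}{l_j}.
\]
Integrating over $E_{ij}$ and summing, we find
\[
\sum_{i,j}2m_{ij}(t_j-t_i)(u_i-u_j)\ge2\sum_{i=1}^N\frac{l_i^2}{6}=\frac13\|t-u\|^2.
\]
One of the matchings achieves at least this average decrease.
\end{proof}

\begin{lemma}\label{incr}
For $t,u\in[0,1]^N$ and $r\ge2$,
\[
\|Y_t-Y_u\|_{L_r}\le c\sqrt r\,\|t-u\|+c\,(nr)^{1/4}\|t^*-u^*\|.
\]
\end{lemma}

\begin{proof}
First let $u=t\circ\tau$, with $\tau$ a product of disjoint transpositions. Let $\sigma$ be a vector of fair bits, one for each transposition, and let $\tau_\sigma$ be the product of the transpositions it selects. Replacing $\pi$ by $\tau_\sigma\circ\pi$ preserves its law and turns $Y_t-Y_u$ into $F(\sigma)-F(1-\sigma)$, where $F(\sigma)=\Psi(t\circ\tau_\sigma\circ\pi)$. Given $\pi$, this difference has mean zero, and the bit of the transposition $(i,j)$ changes it by at most $4|t_i-t_j|$. The bounded difference inequality gives the bound $c\sqrt r\|t-u\|$.

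If $t^*=u^*$, repeated use of Lemma \ref{swap} joins $t$ to $u$ by steps of this kind. Their total length is at most $2\|t-u\|\sum_{j\ge0}(2/3)^{j/2}$, so the same bound holds.

In general let $u'$ be a rearrangement of $u$ ordered like $t$. Then $\|t-u'\|=\|t^*-u^*\|\le\|t-u\|$, and hence $\|u'-u\|\le2\|t-u\|$. Apply Lemma \ref{holder} to $t,u'$ and the previous case to $u',u$.
\end{proof}

The next lemma compares $m$ independent draws with $m$ copies of a single draw. Only mixed derivatives enter, and they are all evaluated at the same random point.

\begin{lemma}\label{identity}
Let $\mu$ be a finitely supported probability measure on a closed interval $I$ of length $\epsilon$. Let $P^0=\mu^{\otimes m}$, and let $P^1$ be the law of $(a,\dots,a)\in I^m$ with $a\sim\mu$. There is a random triple $(R,w,\kappa)$ with $R\in I^m$, $\|w\|=1$ and $|\kappa|\le2m\epsilon^2$, such that for all $F\in C^2(\R^m)$
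\[
\int F\,d(P^1-P^0)=\E\big[\kappa\,\langle w,HF(R)w\rangle\big].
\]
\end{lemma}

\begin{proof}
Let $\eta$ be the uniform law on $I$, and let $\nu$ be any probability measure on $I$. Put $\nu_x=x\eta+(1-x)\nu$ and $\varphi(x)=\int F\,d\nu_x^{\otimes m}$. Then
\begin{equation}\label{taylor}
\int F\,d\nu^{\otimes m}=\varphi(1)-\varphi'(1)+\int_0^1x\,\varphi''(x)\,dx,
\end{equation}
and $\varphi(1)-\varphi'(1)$ is an affine function of $\nu$. Let $C(y)=(\eta-\nu)(-\infty,y]$, so that $|C|\le1$. Integration by parts in two distinct variables gives
\[
\varphi''(x)=\epsilon^2\sum_{i\ne j}\int C(s_i)C(s_j)\,\partial_{ij}F(s)\,d\eta(s_i)\,d\eta(s_j)\prod_{l\ne i,j}d\nu_x(s_l).
\]
Generate $s\sim\nu_x^{\otimes m}$ by drawing each coordinate from $\eta$ with probability $x$ and from $\nu$ otherwise. Set $v_i=\epsilon C(s_i)/x$ in the first case and $v_i=0$ in the second. Then $\varphi''(x)=\E\langle v,HF(s)v\rangle$ and $x\,\E\|v\|^2\le m\epsilon^2$. On normalizing $v$, the last term of (\ref{taylor}) becomes $\int\langle w,HF(s)w\rangle\,d\Lambda_\nu(s,w)$. Here $\Lambda_\nu$ is a positive measure of mass at most $m\epsilon^2$, carried by unit vectors $w$, and it does not depend on $F$.

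Average (\ref{taylor}) over $\nu=\delta_a$ with $a\sim\mu$, and subtract (\ref{taylor}) for $\nu=\mu$. The affine terms cancel. What remains is an integral against $\sum_a\mu(a)\Lambda_{\delta_a}-\Lambda_\mu$, a signed measure of total variation at most $2m\epsilon^2$. Write it as a probability measure times a density $\kappa$ of constant modulus.
\end{proof}

From now on let $\alpha=2+1/(p+1)$ and $\ell=\ln n$ if $p<\infty$, and let $\alpha=2$ and $\ell=1$ if $p=\infty$. In both cases
\begin{equation}\label{rho}
\rho_p(n)=(\ell/n)^{\alpha/(2\alpha+1)}.
\end{equation}

\begin{lemma}\label{compress}
For every integer $k\ge1$ there is a set $\mathcal N_k\subset[0,1]^N$ with $|\mathcal N_k|\le e^{ck\ell}$ and the following property. For every $t\in[0,1]^N$ there is a random vector $A=A(t)$, independent of $\pi$, such that $A^*\in\mathcal N_k$, $\|A-t\|\le2\sqrt N/k$, and for all $r\ge2k$
\begin{equation}\label{cost}
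\|Y_t-\E_AY_A\|_{L_r}\le c\Big(\frac{\sqrt{nr}}k+(nr)^{1/4}\sqrt{nk^{-\alpha}}+nk^{-\alpha}\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $p=\infty$ let $\mathcal N_k$ be the net of Theorem \ref{mono}. Take for $A$ a net point nearest to $t^*$, ordered like $t$, and apply Lemma \ref{holder}.

Let $p<\infty$. It suffices to find a random $B\in[0,1]^N$ which has at most $2k$ distinct entries, has $|B_i-t_i|\le1/k$ for all $i$, and satisfies (\ref{cost}). Indeed, let $A$ be $B$ rounded down to multiples of $k^{-2}$. Then $\|A-B\|\le\sqrt{Nk^{-\alpha}}$, so Lemma \ref{holder} transfers (\ref{cost}) to $A$. The number of possible $A^*$ is at most $((k^2+1)(N+1))^{\min\{2k,N\}}\le e^{ck\ln n}$.

If $k\ge N$ take $B=t$. Otherwise let $m=\lceil N/k\rceil$. Partition the indices into at most $2k$ blocks of size at most $m$, such that the entries of $t$ in block $b$ lie in an interval $I_b\subseteq[0,1]$ of length $1/k$. Let $\mu_b$ be the empirical distribution of these entries. Lemma \ref{identity} supplies $P_b^0$, $P_b^1$ and triples $(R_b,w_b,\kappa_b)$, which we take to be independent. Let $S\sim\bigotimes_bP_b^0$ and $B\sim\bigotimes_bP_b^1$. We pass from $t$ to $B$ in three steps.

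\emph{Resampling.} Let $S_b$ and $t_b$ be the restrictions to block $b$. Then
\[
\E\|S_b^*-t_b^*\|_1=\int_{I_b}\E\Big|\sum_{i\in b}\big(1_{S_i\le y}-1_{t_i\le y}\big)\Big|\,dy\le\frac{\sqrt m}k.
\]
Hence $\E\|S^*-t^*\|^2\le k^{-1}\sum_b\E\|S_b^*-t_b^*\|_1\le c\sqrt{nk}/k^2$. Since $\|S-t\|\le\sqrt N/k$ and $k\le r$, Lemma \ref{incr} gives $\|Y_t-\E_SY_S\|_{L_r}\le c\sqrt{nr}/k$.

\emph{Marking.} Mark each block independently with probability $\lambda=k^{-1/(p+1)}$. For $\zeta\in[0,1]$ let $S^\zeta$ equal $R_b$ on every marked block. On every unmarked block draw it independently from $(1-\zeta)P_b^0+\zeta P_b^1$. We can couple $S^0$ with $S$, and $S^1$ with $B$, so that they differ only on marked blocks. The mean squared distances are then at most $\lambda N/k^2=Nk^{-\alpha}$. By Lemma \ref{holder}, both $\E_SY_S-\E_{S^0}Y_{S^0}$ and $\E_{S^1}Y_{S^1}-\E_BY_B$ have $L_r$-norm at most $c(nr)^{1/4}\sqrt{nk^{-\alpha}}$.

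\emph{Interpolation.} Fix $\pi$ and let $F(s)=\Psi(s\circ\pi)$. We differentiate the product measure in $\zeta$, and apply Lemma \ref{identity} in each block with the other blocks held fixed. This gives
\begin{align*}
\frac{d}{d\zeta}\E F(S^\zeta)
&=(1-\lambda)\sum_b\E\big[\kappa_b\langle w_b,HF(S^\zeta)w_b\rangle\,\big|\,b\text{ marked}\big]\\
&=\frac{1-\lambda}\lambda\,\E\sum_{b\text{ marked}}\kappa_b\langle w_b,HF(S^\zeta)w_b\rangle,
\end{align*}
where the $w_b$ are extended by zero to $\R^N$. They are orthonormal, so the numbers $\langle w_b,HF(S^\zeta)w_b\rangle$ have $\ell_p$-norm at most $\|HF(S^\zeta)\|_{S_p}\le2$. The expected number of marked blocks is at most $2k\lambda$. By the inequalities of H\"older and Jensen the derivative has modulus at most
\[
\frac1\lambda\cdot\frac{2m}{k^2}\cdot2\,(2k\lambda)^{1-1/p}\le c\,nk^{-2}(k\lambda)^{-1/p}=c\,nk^{-\alpha}.
\]
Thus $|\E_{S^0}Y_{S^0}-\E_{S^1}Y_{S^1}|\le cnk^{-\alpha}$ for every $\pi$. The three steps add up to (\ref{cost}).
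\end{proof}

\begin{proof}[Proof of Theorem \ref{iid} (i)]
Take the partitions of Theorem \ref{mm}. Fix a universal $c_0\ge2$ such that $r_j=c_02^j\ell$ satisfies $|\mathcal P_j|\,|\mathcal N_{2^j}|\le e^{r_j}$, and let $\delta_j=4\sqrt N2^{-j}$. Say that a map $u:T\to[0,1]^N$ has \emph{level} $j$ if $|u(T)|\le e^{r_j}$ and every $u(t)$ is within distance $\delta_j$ of the set $P_j(t)$. With a universal $c_1$ chosen below, define
\[
\mathcal E_j(u)=\E\max_{t\in T}\Big(Y_{u(t)}-c_1\sum_{i<j}\sqrt{r_i}\,\diam P_i(t)\Big).
\]
For $k=2^j$ put
\[
a_j=\sqrt{n\ell/k}+(nk\ell)^{1/4}\sqrt{nk^{-\alpha}}+nk^{-\alpha}.
\]
We claim that for every $u$ of level $j+1$ there is a $u'$ of level $j$ with
\begin{equation}\label{descent}
\mathcal E_{j+1}(u)\le\mathcal E_j(u')+ca_j.
\end{equation}

Apply Lemma \ref{compress} with $k=2^j$ and $r=r_{j+1}$ to each point of $u(T)$. By (\ref{max}),
\[
\E\max_{s\in u(T)}|Y_s-\E_AY_{A(s)}|\le ca_j.
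\]
Moving $\E_A$ outside the maximum in $\mathcal E_{j+1}$, we find a realization of the $A(s)$ for which the map $v(t)=A(u(t))$ satisfies $\mathcal E_{j+1}(u)\le\mathcal E_{j+1}(v)+ca_j$. The distance from $v(t)$ to $P_j(t)$ is at most $\delta_{j+1}+2\sqrt N2^{-j}=\delta_j$.

Now group the points $t\in T$ according to the pair $(P_j(t),v(t)^*)$. Choose a representative $\hat t$ in each group and put $u'(t)=v(\hat t)$. This map has level $j$. Moreover $u'(t)$ is a rearrangement of $v(t)$, and
\[
\|v(t)-u'(t)\|\le\diam P_j(t)+2\delta_j.
\]
There are at most $e^{3r_j}$ pairs $(v(t),u'(t))$, and for these pairs the second term of Lemma \ref{incr} vanishes. So for a suitable universal $c_1$ the second inequality in (\ref{max}) gives
\[
\E\max_{t\in T}\big(Y_{v(t)}-Y_{u'(t)}-c_1\sqrt{r_j}\,\|v(t)-u'(t)\|\big)_+\le c\,e^{-3r_j}\sqrt{nr_j}\le ca_j.
\]
Since $\sqrt{r_j}\,\delta_j\le ca_j$, we obtain $\mathcal E_{j+1}(v)\le\mathcal E_j(u')+ca_j$, which proves (\ref{descent}).

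The identity map has level $j$ for all large $j$. By Theorem \ref{mm} the sum subtracted in $\mathcal E_j$ never exceeds $cG(T)$. By (\ref{max}) and (\ref{single}), every map $u$ of level $i$ has $\mathcal E_i(u)\le c\sqrt{nr_i}$. Each of the three terms of $a_j$ decreases geometrically in $j$. Descending to level $i$ by (\ref{descent}), we conclude that
\[
\E\max_{t\in T}Y_t\le c\big(G(T)+\sqrt{n2^i\ell}+a_i\big).
\]
Choose $k=2^i$ within a factor two of $(n/\ell)^{1/(2\alpha+1)}$. By (\ref{rho}) both $\sqrt{nk\ell}$ and $nk^{-\alpha}$ are at most $cn\rho_p(n)$, and hence so is $a_i$. The result follows from (\ref{symm}).
\end{proof}

\subsection{The lower bounds}

Both constructions use observations $X_i=(J_i,\xi_i)$, where the $\xi_i\in\{0,1\}$ are independent fair bits, independent of the labels $J_i$. For an integer $1\le d\le n$ put $h=\sqrt{dn}$. The class consists of the functions
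\[
f_\theta(j,\xi)=y_\theta(j)+\tfrac23\xi,\qquad\theta\in\{-1,1\}^d,
\]
with offsets $y_\theta(j)\in[0,1/3]$. The statistic will recognize $\theta$ from small differences in the offsets, and then correlate $\theta$ with the bits. The standard bound for a maximum of Gaussian variables gives
\begin{equation}\label{width}
G(\F(\X))\le2h\max_{\theta,\theta',j}|y_\theta(j)-y_{\theta'}(j)|.
\end{equation}

Fix a smooth $\chi:\R\to[0,1]$ which is $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Fix a smooth $\phi$ which is $-1$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Call a function $U:\R^n\to\R$ \emph{tame} on a set if, at every point of that set,
\[
\max_i|\partial_iU|\le c/h,\qquad\|\nabla U\|^2\le c/h,\qquad\|HU\|_{S_p}\le c/h.
\]
In this subsection constants may depend on $p$.

\begin{lemma}\label{gadget}
Suppose that smooth functions $V$, $O$ and $D_\theta$ on $\R^n$ have the following properties.

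(a) $V(s)\ge h^{-1}\sum_i\phi'(s_i)^2$, and $V$, $O$ and the $D_\theta$ are tame on $\{V\le1\}$.

(b) The sets $\{D_\theta\le1/100,\ O\le1/8\}$ are pairwise disjoint.

(c) $V(f_\theta(\X))=D_\theta(f_\theta(\X))=0$. The value $O(f_\theta(\X))$ depends neither on $\theta$ nor on the bits, and it is zero with probability at least $1/2$.

Then there is a smooth $\Phi$ with $L+M_p\le1$ and $Q\ge h/c$.
\end{lemma}

\begin{proof}
Take disjoint index sets $K_1,\dots,K_d$ of size $\lfloor n/d\rfloor$, and define
\[
W_\theta(s)=\frac1h\sum_{a=1}^d\theta_a\sum_{i\in K_a}\phi(s_i),\qquad
\Phi=h\sum_\theta\tanh(W_\theta)\,\chi(V)\,\chi(100D_\theta)\,\chi(8O).
\]
Since $HW_\theta=0$ and $\|\nabla W_\theta\|^2\le V/h$, the function $W_\theta$ is tame on $\{V\le1\}$. Each summand has the form $\Lambda(U_1,\dots,U_4)$, where the $U_a$ are tame on its support and $\Lambda$ has bounded first and second derivatives. Its matrix of mixed derivatives is $\sum_a\partial_a\Lambda\,HU_a$ plus the off-diagonal part of $\sum_{a,b}\partial_{ab}\Lambda\,\nabla U_a\nabla U_b^{\top}$. The off-diagonal part of $xy^\top$ has trace norm at most $2\|x\|\|y\|$. So each summand is tame on $\R^n$. By (b) the summands have disjoint supports, whence $L+M_p\le c$.

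By (b) and (c), $\Phi(f_\theta(\X))=h\chi(8O)\tanh(h^{-1}\sum_a\theta_aZ_a)$, where $Z_a=\sum_{i\in K_a}(2\xi_i-1)$. This has mean zero. With $Z=\sum_a|Z_a|$ it follows that $Q\ge(h/2)\,\E\tanh(Z/h)$. Khintchine's inequality gives $\E Z\ge h/2$, and $\E Z^2\le h^2$. By the Paley--Zygmund inequality $\Pr\{Z\ge h/4\}\ge1/16$. Finally divide $\Phi$ by a constant.
\end{proof}

In both constructions the values taken by the $f_\theta$ will form a $\delta$-separated set, for some $\delta\le1$. Let $\mathcal Z_{\theta,i}$ be the set of possible values of $f_\theta(X_i)$, and define
\[
D_\theta(s)=\frac1n\sum_{i=1}^n\Big(1-\sum_{y\in\mathcal Z_{\theta,i}}\chi\big(4(s_i-y)^2/\delta^2\big)\Big).
\]
The $i$-th summand lies in $[0,1]$. It vanishes on $\mathcal Z_{\theta,i}$ and equals $1$ at distance $\delta/2$ or more from that set. We have $HD_\theta=0$ and $|\partial_iD_\theta|\le c/(n\delta)$, so $D_\theta$ is tame provided that
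\begin{equation}\label{height}
h\le cn\delta^2.
\end{equation}
We also use the Gilbert--Varshamov bound in the following form. Over an alphabet of $q\ge2$ letters there are at least $q^{k/8}$ words of length $k$, any two of which differ in at least $k/4$ places.

\begin{proof}[Proof of Theorem \ref{indep} (ii)]
Let $p=1$, $d\le n/8$ and $J_i=i$. Choose words $z_\theta\in\{0,1\}^n$ at mutual distance at least $n/4$, and put
\[
\delta=\tfrac13\sqrt{h/n},\qquad y_\theta(i)=\delta z_\theta(i),\qquad V(s)=\frac1h\sum_i\phi'(s_i)^2,\qquad O=0.
\]
Then (\ref{height}) holds, $HV=0$, $|\partial_iV|\le c/h$ and $\|\nabla V\|^2\le cV/h$. This gives (a). For $\theta\ne\theta'$ we have $D_\theta+D_{\theta'}\ge1/4$, which gives (b), and (c) is immediate. So Lemma \ref{gadget} and (\ref{width}) yield
\[
Q\ge\sqrt{dn}/c,\qquad G(\F(\X))\le2\delta h\le d^{3/4}n^{1/4}.
\]
For $n^{1/4}<g\le n$ take $d=\lfloor\min\{g^{4/3}n^{-1/3},n/8\}\rfloor$.

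For $g\le n^{1/4}$ take $d=1$ and the two constant words. The labels are then superfluous, and the class is $\{\frac23\xi,\frac23\xi+\delta\}$. For a class of two functions, $Q$ is half the $L_1$-distance between the two centered statistics, so it obeys the triangle inequality. Let $m=\lceil n^{1/4}/g\rceil$. Among the functions $\frac23\xi+a\delta/m$, $a=0,\dots,m$, some consecutive pair therefore has $Q\ge\sqrt n/(cm)\ge n^{1/4}g/(2c)$. Its Gaussian average is at most $\sqrt n\,\delta/m\le g$.
\end{proof}

With iid labels the position of a coordinate no longer reveals its label. Two words may share letters, so the $D_\theta$ alone do not separate them. The function $O$ repairs this by checking that most labels occur, and its Hessian accounts for the dependence on $p$.

\begin{proof}[Proof of Theorem \ref{iid} (ii)]
It suffices to attain the two terms by separate examples. For the term $g$ let $\Phi(s)=\sum_is_i$, let the $X_i$ be uniform on $2n$ points, and let $\F$ consist of all functions with values in $\{0,g/n\}$. Then $G(\F(\X))\le g$. The function which vanishes exactly on the sample shows that $Q\ge g/2$.

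For the second term let $n$ be large, and write $\asymp$ for equality up to factors depending on $p$. Set
\[
k=\big\lceil(n/\ell)^{1/(2\alpha+1)}\big\rceil,\qquad
q=\max\big\{2,\lceil k^{(\alpha-2)/2}\rceil\big\},\qquad
d=\big\lfloor\tfrac k8\log_2q\big\rfloor,
\]
and put $\epsilon=1/(9k)$ and $\delta=\epsilon/q$. Then $d\asymp k\ell$ and
\[
h\asymp nk^{-\alpha}\asymp n\delta^2\asymp n\rho_p(n),
\]
so (\ref{height}) holds. Let the $J_i$ be iid uniform on $\{1,\dots,k\}$. Choose words $z_\theta\in\{1,\dots,q\}^k$ at mutual distance at least $k/4$, and put
\[
y_\theta(j)=(3j-2)\epsilon+\delta z_\theta(j)\ \in\ I_j:=[(3j-2)\epsilon,(3j-1)\epsilon].
\]
By (\ref{width}), $G(\F(\X))\le2\epsilon h\le c\sqrt{n\ell/k}\le\sqrt n\le g$ for large $n$.

Let $\beta_j:\R\to[0,1]$ be smooth, equal to $1$ on $I_j\cup(I_j+2/3)$ and zero at distance $\epsilon/2$ or more from this set, with $|\beta_j^{(a)}|\le c\epsilon^{-a}$ for $a\le3$. These functions have disjoint supports. With $\psi=(\phi')^2+\epsilon^4\sum_j(\beta_j')^2$ define
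\[
V(s)=\frac1h\sum_i\psi(s_i),\qquad
U_j(s)=\frac{2k}n\sum_i\beta_j(s_i),\qquad
O=\frac1k\sum_{j=1}^k\chi(U_j).
\]
We verify the hypotheses of Lemma \ref{gadget}.

(c) At $f_\theta(\X)$ both $V$ and $D_\theta$ vanish, and $U_j$ is $2k/n$ times the number of occurrences of the label $j$. By Chernoff's bound all $U_j\ge1$, and hence $O=0$, with probability at least $1-ke^{-n/(8k)}\ge1/2$.

(b) Let $O(s)\le1/8$ and $\theta\ne\theta'$. At most $k/8$ labels have $U_j(s)\le1/2$. So at least $k/8$ labels have both $z_\theta(j)\ne z_{\theta'}(j)$ and $U_j(s)>1/2$. For each of them more than $n/(4k)$ coordinates satisfy $\beta_j(s_i)>0$. Such a coordinate cannot be closer than $\delta/2$ to both $\mathcal Z_{\theta,i}$ and $\mathcal Z_{\theta',i}$. Thus $D_\theta(s)+D_{\theta'}(s)\ge1/32>2/100$.

(a) A nonnegative function $\varphi$ on $\R$ with $|\varphi''|\le K$ satisfies $(\varphi')^2\le2K\varphi$. As $|\psi'|,|\psi''|\le c$, this gives $\|\nabla V\|^2\le cV/h$, so $V$ is tame on $\{V\le1\}$. It also gives $(\beta_j')^2\le ck^2\beta_j$. Next, $|\partial_iO|\le c/(n\epsilon)$, so the two first order conditions on $O$ follow from (\ref{height}).

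At any point the gradients $\nabla U_j$ have disjoint supports. So $HO$ is block diagonal, and its $j$-th block is the off-diagonal part of $k^{-1}\chi''(U_j)\nabla U_j\nabla U_j^\top$. The trace norm $e_j$ of this block satisfies
\[
e_j\le\frac{ck}{n^2}\,1_{\{U_j\le1\}}\sum_i\beta_j'(s_i)^2.
\]
Put $\lambda=hk^2/n\le ck^{2-\alpha}$. From $(\beta_j')^2\le ck^2\beta_j$ we get $he_j\le c\lambda$. On $\{V\le1\}$ we have $\sum_{i,j}\beta_j'(s_i)^2\le h\epsilon^{-4}$, so $h\sum_je_j\le c\lambda^2k$. Therefore
\[
h\|HO\|_{S_p}\le c\,\lambda^{1-1/p}(\lambda^2k)^{1/p}=c\,\lambda^{1+1/p}k^{1/p}\le c,
\]
by the definition of $\alpha$. Lemma \ref{gadget} now gives $Q\ge h/c\ge n\rho_p(n)/c_p$.
\end{proof}

\end{document}
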